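# A Short Proof that Principal Component Analysis Detects Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng, Wang and Wu proved that principal component analysis (PCA) on one neighborhood of the adaptive neighborhood graph finds the dimension $k$ of a well-sampled manifold $\mathcal M\subset\mathbb R^d$ in $O(d2^{O(k)})$ time, and that a randomized version tolerates perturbations and outliers. We give a short, self-contained proof of both theorems, for the same algorithms and the same threshold. The $k$th eigenvalue is bounded from below by a single sample in each tangent direction, and the largest eigenvalue is bounded from above by the trace. The samples are never compared with a continuous distribution, and one argument serves for exact and perturbed samples.

## 1 Introduction

**Background.** Dimension detection asks for the dimension of a manifold $\mathcal M\subset\mathbb R^d$ that is known only through a set $P$ of $n$ samples. As usual, $\mathcal M$ is smooth, compact and without boundary, and its components have dimensions between $1$ and $d-1$. Call an open ball *empty* if it misses $\mathcal M$. The centers of the maximal empty balls form the *medial axis*. The distance $f(x)$ from $x\in\mathcal M$ to the medial axis is the *local feature size*; it is positive and 1-Lipschitz.

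We use the sampling models of [4]. Write $\bar q$ for a point of $\mathcal M$ closest to $q$. The set $P$ is an *$(\epsilon,\delta,\sigma)$-noisy-sampling* if it has a subset $Q$ such that:

- (S1) $1\le\epsilon/\delta\le c_0$, where $c_0$ is a known constant;
- (S2) $\|q-\bar q\|\le\epsilon^2f(\bar q)$ for all $q\in Q$;
- (S3) every $x\in\mathcal M$ has some $q\in Q$ with $\|x-\bar q\|\le\epsilon f(x)$;
- (S4) $\|p-q\|\ge\delta f(\bar p)$ for all distinct $p,q\in Q$;
- (S5) $|P\setminus Q|\le\sigma n$.

The points of $P\setminus Q$ are the *outliers*. An *$(\epsilon,\delta)$-sampling* is the special case $P=Q\subset\mathcal M$.

Let $\mathrm{nn}(p)$ be the distance from $p$ to the nearest other sample. For a constant $c$, put
$$DN(p,c)=\{q\in P:\|q-p\|\le c\cdot\mathrm{nn}(p)\},\qquad N(p,c)=DN(p,c)\cup\{q\in P:p\in DN(q,c)\}.$$
Both sets contain $p$. They are its neighborhoods in the directed and undirected *adaptive neighborhood graphs* $DG(P,c)$ and $G(P,c)$.

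**Previous work.** Local PCA as a dimension estimator goes back to Fukunaga and Olsen [7]. Guarantees for $(\epsilon,\delta)$-samplings were first obtained by Dey et al. [5], using Voronoi cells. Giesen and Wagner [8] introduced $G(P,c)$ and found the dimension in $O(d2^{O(k^7\log k)})$ time by fitting flats to a neighborhood.

Cheng, Wang and Wu [4] lowered the time to $O(d2^{O(k)})$ with PCA. Their proof computes the variance of a solid ball and transfers it to the samples by two slicing arguments, one for each direction of the inequality. It then shows that a neighborhood has at least $2^k$ points, in order to justify a threshold that does not involve $k$. The estimates are derived a second time for noisy samples.

We know of no other proof of these theorems. Later analyses of local PCA concern different statements. Lim, Oberhauser and Nanda [9] treat random samples, using matrix concentration and a transport to the uniform measure on a tangent disk. Arias-Castro and Chau [1] and Attali and Lieutier [2, Appendix G] treat deterministic samples, and estimate tangent spaces when $k$ is given.

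**Our results.** We reprove Theorems 4.1 and 5.1 of [4], which keep their numbers here. The simplification rests on one observation. On a neighborhood of $m$ points, the algorithm compares eigenvalue ratios with $m^{-h}$ for a constant $h$. It is therefore enough to prove $\lambda_k/\lambda_1=\Omega(1/m)$. A variance is a sum over the neighborhood, so at this precision we may discard all of its terms but one. This removes the integral, both slicing arguments and the exponential lower bound on $m$. The remaining estimates have enough slack to absorb the perturbations directly.

The statements also improve slightly. We need only $c\ge6c_0$, in place of $26c_0$ and $27c_0$. The failure probability in the noisy case is $1/n^2$, as announced in the introduction of [4], whose Theorem 5.1 gives $1/n$.

The individual ingredients are not new. The flat-fitting test of [8] already relies on a single neighbor being far from each flat of too low a dimension. Samples near prescribed tangent points are used in [1, 4]. Lemma 3.1 is standard. Packing in the tangent space, the counting in Lemma 5.1, the union bound in Lemma 5.2 and the implementation of the algorithms follow [4]. We prove everything we need apart from textbook facts.

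**Outline.** Sections 2 and 3 each contain one lemma, on eigenvalues and on tangent spaces. Section 4 establishes the eigenvalue gap and the noiseless theorem. Section 5 adds the outliers, and Section 6 concludes.

## 2 Principal component analysis

The *covariance matrix* of a finite set $X\subset\mathbb R^d$ is $\mathrm C=\sum_{x\in X}xx^t$. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_d\ge0$, and set $\lambda_{d+1}=0$.

**Lemma 2.1** *Let $|X|=m$, let $T$ be a linear subspace of dimension $k$ with $1\le k<d$, and let $R,a,b\ge0$. Suppose that every $x\in X$ has $\|x\|\le R$ and $\mathrm{dist}(x,T)\le b$. Suppose also that every unit vector $u\in T$ has some $x\in X$ with $\langle x,u\rangle\ge a$. Then*
$$a^2\le\lambda_k\le\lambda_1\le mR^2\qquad\text{and}\qquad\lambda_{k+1}\le mb^2.$$

*Proof.* We have $\lambda_1\le\operatorname{trace}\mathrm C\le mR^2$. The variance $\langle\mathrm Cv,v\rangle=\sum_{x\in X}\langle x,v\rangle^2$ is at least $a^2$ for unit vectors $v\in T$, and at most $mb^2$ for unit vectors $v\in T^\perp$. These subspaces have dimensions $k$ and $d-k$, so the Courant–Fischer min-max theorem gives $\lambda_k\ge a^2$ and $\lambda_{k+1}\le mb^2$. □

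As in [4], the eigenvalues of a symmetric $s\times s$ matrix are taken to cost $O(s^3)$ operations. Let $\mathrm A$ be the $d\times m$ matrix with columns $X$. The matrices $\mathrm C=\mathrm{AA}^t$ and $\mathrm A^t\mathrm A$ have the same non-zero eigenvalues, with multiplicity. Using the smaller of the two, we obtain these eigenvalues in $O(dm^2)$ time.

## 3 Deviation from the tangent space

Let $T_x$ be the tangent space at $x\in\mathcal M$, viewed as a linear subspace. Part (i) below is a form of an inequality of Federer [6, Theorem 4.18]. Versions of both parts appear in [8], and the curvature bound behind (ii) is familiar from the study of reach [3, 10].

**Lemma 3.1** *Let $x\in\mathcal M$.*

(i) *Every $y\in\mathcal M$ satisfies $\mathrm{dist}(y-x,T_x)\le\|y-x\|^2/(2f(x))$.*

(ii) *For every unit vector $u\in T_x$ and $0\le t\le f(x)/2$, there is $y\in\mathcal M$ with $\|y-x\|\le t$ and $\|y-x-tu\|\le t^2/f(x)$.*

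*Proof.* For (i), let $v$ be a unit normal at $x$, and let $B_s$ be the open ball with center $x+sv$ and radius $s$. These balls increase with $s$, and by smoothness they are empty for small $s$. Either all of them are empty, or there is a largest empty one, $B_s$. In the latter case, any empty ball containing $B_s$ has $x$ on its boundary and so belongs to the same family. Thus $B_s$ is maximal, and $s\ge f(x)$. In both cases $B_{f(x)}$ is empty. Expanding $\|y-x-f(x)v\|^2\ge f(x)^2$ gives $\langle y-x,v\rangle\le\|y-x\|^2/(2f(x))$. Now maximize over $v$.

For (ii), let $\gamma$ be the unit-speed geodesic with $\gamma(0)=x$ and $\gamma'(0)=u$. Its acceleration is normal to $\mathcal M$, so
$$\mathrm{dist}\big(\gamma(s+\tau)-\gamma(s),\,T_{\gamma(s)}\big)=\tfrac12\tau^2\|\gamma''(s)\|+o(\tau^2).$$
By (i), the left side is at most $\tau^2/(2f(\gamma(s)))$. Hence $\|\gamma''(s)\|\le1/f(\gamma(s))\le2/f(x)$ for $0\le s\le t$. By Taylor's theorem, $y=\gamma(t)$ has the required properties. □

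## 4 Dimension detection

From now on, $P$ is an $(\epsilon,\delta,\sigma)$-noisy-sampling, which includes the noiseless case, and
$$c\ge6c_0,\qquad\epsilon\le\frac1{800c^2c_0}.\tag{1}$$
For $p\in Q$, define
$$r_p=\epsilon f(\bar p),\qquad Q_p(a)=\{q\in Q:\|q-p\|\le ar_p\}.$$
Conditions (S1), (S2), (S4) and the Lipschitz property of $f$ give, for distinct $p,q\in Q$,
$$\|p-\bar p\|\le\epsilon r_p,\qquad\|p-q\|\ge r_p/c_0,\qquad|r_p-r_q|\le\epsilon\|\bar p-\bar q\|.\tag{2}$$
When $p$ is fixed, we write $r=r_p$, $T=T_{\bar p}$ and $k=\dim T$. We also set
$$K=(24cc_0+1)^k,\qquad h=\lceil\log_2(2c_0(3c+1)^3)\rceil,\qquad\epsilon_0=K^{-h}.$$
The exponent $h$ is that of [4]. Note that $h\ge14$, $K^2\ge200c^2$ and $K^3\ge800c^2c_0$. In particular, $\epsilon\le\epsilon_0$ implies the bound on $\epsilon$ in (1).

### 4.1 Projection onto the tangent space

We first find one sample in each tangent direction.

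**Lemma 4.1** *For every $p\in Q$ and every unit vector $u\in T$, some $q\in Q_p(3)$ satisfies $\langle q-p,u\rangle\ge r/2$. In particular, $\mathrm{nn}(p)\le3r$.*

*Proof.* Lemma 3.1(ii), with $t=7r/4$, gives $y\in\mathcal M$ such that $\|y-\bar p\|\le2r$ and $\|y-\bar p-tu\|\le4\epsilon r$. By (S3), some $q\in Q$ has $\|\bar q-y\|\le\epsilon f(y)\le(1+2\epsilon)r$. Then $\|\bar q-\bar p\|\le4r$, so $r_q\le2r$ by (2). Therefore
$$\begin{aligned}\|q-p-tu\|&\le\|q-\bar q\|+\|\bar q-y\|+\|y-\bar p-tu\|+\|\bar p-p\|\\&\le2\epsilon r+(1+2\epsilon)r+4\epsilon r+\epsilon r\;\le\;5r/4.\end{aligned}$$
It follows that $\|q-p\|\le t+5r/4=3r$ and $\langle q-p,u\rangle\ge t-5r/4=r/2$. □

Next we show that the samples near $p$ lie close to a $k$-flat, which limits their number.

**Lemma 4.2** *Let $p\in Q$.*

(i) *Every $q\in Q_p(6c)$ satisfies $|r_q-r|\le r/4$ and $\mathrm{dist}(q-p,T)\le100c^2\epsilon r$.*

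(ii) *$|Q_p(6c)|\le K$.*

*Proof.* Since $\bar q$ is a closest point to $q$, we have $\|q-\bar q\|\le\|q-\bar p\|$. Hence
$$\|\bar q-\bar p\|\le2\|q-\bar p\|\le2(6c+\epsilon)r\le13cr.$$
By (2) and (1), $|r_q-r|\le13c\epsilon r\le r/4$. Applying Lemma 3.1(i) to $\bar p$ and $\bar q$ gives
$$\mathrm{dist}(q-p,T)\le\epsilon r_q+\epsilon r+\tfrac12(13c)^2\epsilon r\le100c^2\epsilon r.$$
This proves (i).

For (ii), project the vectors $q-p$, $q\in Q_p(6c)$, onto $T$. By (2) and (i), these vectors are at least $3r/(4c_0)$ apart. By (i) and (1), projection moves each by at most $r/(8c_0)$. The projections are thus at least $r/(2c_0)$ apart. The open $k$-balls of radius $r/(4c_0)$ around them are disjoint and lie in a $k$-ball of radius $6cr+r/(4c_0)$. The ratio of the volumes is $K$. □

### 4.2 Upper and lower bounds of eigenvalues

**Lemma 4.3** *Let $p\in Q$ and $\epsilon\le\epsilon_0$. Suppose that $Q_p(3)\subseteq S\subseteq Q_p(6c)$, and let $m=|S|$. Then $m\le K$, and the eigenvalues of the covariance matrix of $\{q-p:q\in S\}$ satisfy*
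$$\frac{\lambda_{k+1}}{\lambda_1}<m^{-h}\le\frac{\lambda_k}{\lambda_1}.$$

*Proof.* Lemmas 4.1 and 4.2 show that $2\le m\le K$, and that Lemma 2.1 applies with $R=6cr$, $a=r/2$ and $b=100c^2\epsilon r$. Since $m^{h-1}\ge2^{h-1}\ge27c^3\ge144c^2$, we obtain
$$\frac{\lambda_k}{\lambda_1}\ge\frac{a^2}{mR^2}=\frac1{144c^2m}\ge m^{-h}.$$
Since $200c^2\le K^2$ and $h>5$, we also obtain
$$\frac{\lambda_{k+1}}{\lambda_1}\le\frac{mb^2}{a^2}=m(200c^2\epsilon)^2\le K^{5-2h}<K^{-h}\le m^{-h}.\qquad\square$$

### 4.3 Algorithmic results

Both algorithms of [4] apply the following test to a sample $p$ and a neighborhood $S\ni p$. (The zero vector $p-p$ does not affect the covariance matrix.)

> TEST$(p,S)$:
> 1. Obtain the eigenvalues of the covariance matrix of $\{q-p:q\in S\}$.
> 2. Return the least $j\ge1$ with $\lambda_{j+1}/\lambda_1<|S|^{-h}$.
>
> DIMENSION$(p,c)$: return TEST$(p,N(p,c))$.

Under the hypotheses of Lemma 4.3, TEST returns $k$ in $O(dK^2)$ time. It remains to check those hypotheses for the neighborhoods in the two graphs.

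**Lemma 4.4**

(i) *If $DN(p,c)\subseteq Q$, then $Q_p(3)\subseteq DN(p,c)\subseteq Q_p(3c)$.*

(ii) *If $P=Q$, then $Q_p(3)\subseteq N(p,c)\subseteq Q_p(4c)$ for every $p\in P$.*

*Proof.* In (i), both $p$ and its nearest neighbor lie in $Q$. So $r_p/c_0\le\mathrm{nn}(p)\le3r_p$ by (2) and Lemma 4.1. The radius $c\cdot\mathrm{nn}(p)$ therefore lies between $6r_p$ and $3cr_p$.

For (ii), in view of (i), we need only consider a sample $q$ with $p\in DN(q,c)\subseteq Q_q(3c)$. Lemma 4.2(i), applied at $q$, gives $r_p\ge3r_q/4$. Hence $\|p-q\|\le3cr_q\le4cr_p$. □

Lemma 4.4 uses only (1), which does not involve $k$, so it holds even if $\mathcal M$ has components of different dimensions. Lemmas 4.3 and 4.4(ii) together prove the main theorem.

**Theorem 4.1** *Suppose that $P$ is an $(\epsilon,\delta)$-sampling of $\mathcal M$ with $\epsilon/\delta\le c_0$, and that $G(P,c)$ is available for a constant $c\ge6c_0$. Let $p\in P$ lie on a component of dimension $k$. If $\epsilon\le\epsilon_0=(24cc_0+1)^{-hk}$, then* DIMENSION$(p,c)$ *returns $k$ in $O(d2^{O(k)})$ time.*

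## 5 Noisy case

Now let $\mathcal M$ be connected and of dimension $k$. Section 4 already allows perturbations, so only the outliers remain. Call $p\in P$ *good* if $DN(p,c)\subseteq Q$, and *bad* otherwise. Fix an integer $l\ge1$, and assume throughout this section that
$$\epsilon\le\epsilon_0,\qquad\sigma\le\frac1{24lK}.$$
By Lemmas 4.3 and 4.4(i), a good sample $p$ has $|DN(p,c)|\le K$, and TEST$(p,DN(p,c))$ returns $k$.

### 5.1 Sparsity of outliers

**Lemma 5.1** *At most $n/(16l)$ samples are bad.*

*Proof.* For an outlier $o$, let $W=\{q\in Q:o\in DN(q,c)\}$. By Lemma 4.1, every $q\in W$ has $\|q-o\|\le3cr_q$. If $W$ is non-empty, choose $p\in W$ with $r_p$ largest. The triangle inequality gives $W\subseteq Q_p(6c)$, so $|W|\le K$ by Lemma 4.2(ii). Including the outliers themselves, there are at most $(K+1)\sigma n\le\frac32K\sigma n\le n/(16l)$ bad samples. □

### 5.2 Algorithmic results

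In terms of TEST, the randomized algorithm of [4] reads as follows.

> NOISYDIM$(c,l)$:
> 1. Make $4l-1$ independent uniform draws from $P$.
> 2. Keep the $2l-1$ draws $p$ with the smallest $|DN(p,c)|$, breaking ties arbitrarily.
> 3. Run TEST$(p,DN(p,c))$ for each kept draw, and return the most frequent answer.

**Lemma 5.2** NOISYDIM$(c,l)$ *returns $k$ with probability at least $1-4^{-l}$. Given $DG(P,c)$, its expected running time is $O(ld(K^2+4^{-l}n^2))$.*

*Proof.* Let $E$ be the event that fewer than $l$ draws are bad. By Lemma 5.1 and the union bound, $E$ fails with probability at most
$$\binom{4l-1}{l}(16l)^{-l}\le4^{-l}.$$
On $E$, at least $l$ of the $2l-1$ kept draws are good, so the output is $k$.

Let $\mu$ be the largest neighborhood size among the kept draws. For step 2, advance through the $4l-1$ adjacency lists in lockstep until $2l-1$ of them have ended. This costs $O(l\mu)$, and step 3 costs $O(ld\mu^2)$. On $E$, at least $3l$ draws are good and so have neighborhoods of size at most $K$. Hence $\mu\le K$ on $E$. Since $\mu\le n$ always, the expectation of $\mu^2$ is at most $K^2+4^{-l}n^2$. □

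The choice $l=\lceil\log_2n\rceil$ makes $4^{-l}\le n^{-2}$, and gives the second theorem.

**Theorem 5.1** *Suppose that $P$ is an $(\epsilon,\delta,\sigma)$-noisy-sampling of a connected $k$-dimensional manifold $\mathcal M$ with $\epsilon/\delta\le c_0$, and that $DG(P,c)$ is available for a constant $c\ge6c_0$. Let $n=|P|$ and $l=\lceil\log_2n\rceil$. If*
$$\epsilon\le(24cc_0+1)^{-hk}\qquad\text{and}\qquad\sigma\le\frac1{24l(24cc_0+1)^k},$$
*then* NOISYDIM$(c,l)$ *returns $k$ with probability at least $1-1/n^2$, in $O(d2^{O(k)}\log n)$ expected time.*

## 6 Conclusion

The correctness of the PCA test follows from three properties of a neighborhood: it reaches out in every tangent direction, it is nearly flat, and it has $2^{O(k)}$ points. The finer estimates of individual eigenvalues in [4] are not needed for either theorem, and our argument does not recover them. The density requirement has the same form as in [4], namely $\epsilon_0=2^{-\Theta(k)}$. We have not optimized the constant in the exponent.
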